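# Copy–Query Trade-offs for Quantum State Read-out without QRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional quantum state in the row space of a low-rank matrix can be decoded into a combination of rows at a cost independent of $d$, provided that the matrix is stored in quantum random access memory (QRAM). In many low-rank problems, classical sample-and-query access can replace QRAM with polynomial overhead. We show that this replacement fails for read-out, and we determine its price. Consider complex matrices of rank $r\ge2$ and bounded condition number, an error $\epsilon\le1/20$, and $d$ above a fixed polynomial in $r/\epsilon$. Read-out then takes $\Theta(r\,d^{1/3}\epsilon^{-4/3})$ copies and classical queries in total. For fixed $\epsilon$, and with $N$ and $q$ above a fixed polynomial in $r$, it is possible with $N$ copies and $q$ queries exactly when $Nq^2$ is at least of order $r^3d$. For real matrices and fixed $\epsilon$, the total cost is again $\Theta(r\,d^{1/3})$. The lower bounds allow arbitrary joint measurements and adaptive queries. We count copies and queries, not gates.

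## I. Introduction

Quantum algorithms for linear algebra, such as the linear system solver [1], return their answer as a quantum state. Turning that state into classical data can erase the speed-up [2], since tomography of a $d$-dimensional pure state needs a number of copies proportional to $d$ [3].

Zhang, Hsieh, Liu and Tao [4] observed that the output state often lies in the row space of the input matrix $A$. For a real matrix of rank $r$ and condition number $\kappa$, their protocol writes the state as a combination of $r$ rows, up to error $\epsilon$. It uses $O(r^4\epsilon^{-2})$ copies and $\mathrm{poly}(r,\kappa^r,1/\epsilon)$ queries to QRAM oracles that prepare the rows as quantum states. Neither number depends on $d$.

QRAM is the most demanding assumption in this result, and for low-rank matrices one might expect to remove it. Quantum-inspired algorithms replace QRAM by classical sample-and-query (SQ) access [5, 6]. For a large class of low-rank problems, only a polynomial gap remains between the two models [7]. Ref. [4] sets its result apart from this line of work on the ground that the input to read-out is a quantum state. That explains why the decoder must be quantum. It leaves open whether the decoder's access to the *matrix* must be quantum.

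Several works come close to this question. SQ access to a vector can be exponentially more useful than copies of the corresponding state [8]. Inner products can be estimated from an approximate form of SQ access that copies provide, with an error that scales with an $\ell^1$ norm [9]. Two parties who hold copies of two states and communicate classically need $\Theta(\sqrt d)$ copies to estimate the overlap [10]. Almost all target states can be certified with few classical amplitude queries, in one basis [11] or two [12]. All target states can be certified if the oracle answers questions about arbitrary product measurements [13]. None of these results gives the worst-case cost of comparing copies of one vector with SQ access to another. For read-out with SQ access, the direct methods are tomography and reading whole rows, and both have cost linear in $d$. We know of no earlier lower bound that grows with $d$.

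In this work, we prove such a lower bound and give a protocol that matches it.

**Theorem 1 (Informal).** *For complex matrices of rank $r\ge2$ and bounded condition number, with $\epsilon\le1/20$ and $d$ above a fixed polynomial in $r/\epsilon$, read-out with SQ access has total cost $\Theta(r\,d^{1/3}\epsilon^{-4/3})$.*

*Main Result.* An $(N,q)$-protocol is a read-out protocol that uses at most $N$ copies and $q$ classical queries. Section II gives the precise model.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le r\le d$, $0<\epsilon\le1/20$ and $N,q\ge r^2/\epsilon^2$. If an $(N,q)$-protocol has error $\epsilon$ on all complex $r\times d$ matrices with orthonormal rows, then*

$$Nq(N+q)\ge c_0\,r^3d/\epsilon^4,\tag{1}$$

$$Nq^2\ge c_0\,r^3d/\epsilon^3.\tag{2}$$

*If the protocol is only required to work for real matrices with orthonormal rows and real states, then*

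$$Nq(N+q)\ge c_0\,r^3d.\tag{3}$$

**Theorem 3.** *There are an absolute constant $C_0$ and a fixed polynomial $P$ with the following property. Let $0<\epsilon\le1$ and $N,q\ge P(r,\kappa,1/\epsilon)$, and suppose that*

$$Nq^2\ge C_0\,r^3\kappa^4d/\epsilon^4.\tag{4}$$

*Then an $(N,q)$-protocol has error $\epsilon$ on all real or complex matrices with $d$ columns, rank $r$ and condition number at most $\kappa$. Its output involves at most $r$ rows, and its measurement does not depend on the matrix.*

For bounded $\kappa$, Eqs. (1) and (4) match in all parameters when $N\le q$. Taking $N=q$ gives Theorem 1. For fixed $\epsilon$, Eqs. (2) and (4) match also when $N>q$, and Eq. (3) gives the total cost $\Theta(r\,d^{1/3})$ in the real setting of Ref. [4].

## II. State Read-out with Classical Queries

### A. Model

Let $A\in\mathbb C^{m\times d}$ have rows $A_i$. Its condition number is the ratio of its largest and smallest nonzero singular values. Following Refs. [5, 6], one *query* is any of these operations:

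- read $A_{ij}$, $\|A_i\|$ or $\|A\|_F$;
- sample $i$ with probability $\|A_i\|^2/\|A\|_F^2$;
- for a given $i$, sample $j$ with probability $|A_{ij}|^2/\|A_i\|^2$.

A protocol knows $m,d,r,\kappa,\epsilon$ and receives copies of a unit vector $v$ in the span of the rows. It may perform any quantum operation and keep its quantum memory between queries, but the arguments of each query are classical. It has error $\epsilon$ if, with probability at least $2/3$, it outputs coefficients $x_i$ such that

$$\min_\phi\Big\|\sum_i x_i\frac{A_i}{\|A_i\|}-e^{\mathrm i\phi}v\Big\|\le\epsilon .$$

Both bounds use the standard correspondence between copies and coherent states [14, 15]. For $u\in\mathbb C^D$, define a product state of $D$ modes by

$$|\mathrm{coh}(u)\rangle=\bigotimes_{j=1}^D\Big(e^{-|u_j|^2/2}\sum_{k\ge0}\frac{u_j^k}{\sqrt{k!}}|k\rangle\Big).$$

We call $k$ the photon number. The sector with $K$ photons in total is the symmetric subspace of $(\mathbb C^D)^{\otimes K}$. The component of $|\mathrm{coh}(u)\rangle$ in this sector is $(u/\|u\|)^{\otimes K}$, with Poisson weight of mean $\|u\|^2$. This has two consequences.

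**(F1)** Measuring the total photon number of $|\mathrm{coh}(u)\rangle$ yields a Poisson number of copies of $u/\|u\|$, with mean $\|u\|^2$.

**(F2)** Conversely, such a Poisson number of copies is exactly the mixture of the states $|\mathrm{coh}(e^{\mathrm i\phi}u)\rangle$ over a uniform phase $\phi$.

### B. Lower Bound

We begin with two rows. Choose disjoint uniformly random sets $S,S'\subset[D]$ of sizes $n,n'$, and independent uniform phases $\phi_j$. The *signal row* and the *decoy row* are

$$a=\frac1{\sqrt n}\sum_{j\in S}e^{\mathrm i\phi_j}e_j,\qquad a'=\frac1{\sqrt{n'}}\sum_{j\in S'}e^{\mathrm i\phi_j}e_j .$$

In the *phase game*, a player receives the state

$$|\mathrm{coh}(\sqrt\mu\,(e^{\mathrm i\theta b}a+a'))\rangle$$

for a uniform bit $b$. The player makes at most $Q$ queries to $a$ and $a'$, and then guesses $b$.

Three strategies suggest themselves. Hitting an unknown element of $S$ by chance takes $D/n$ queries. Finding a photon on a sampled element of $S$ needs $Q\mu\gtrsim n$. Finding two photons on one element of $S$ needs $\mu^2\gtrsim n$. The decoy row obstructs the last strategy, because it can supply most of the modes that hold two photons. The next lemma shows that no strategy does substantially better.

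**Lemma 1.** *Let $0<\theta\le\pi$, $1\le Q\le n$ and $n+n'\le D/4$. Every player errs with probability greater than $0.45$ in each of the following cases.*

*(a) $n'=1$ and*
$$\xi:=6\theta^2Qn/D+\theta^2\mu(Q+\mu)/n\le10^{-3}.$$

*(b) $40(Q+\mu)\le n'\le n/2$ and*
$$\xi:=6\theta^2Qn/D+5\theta Qn'/n\le10^{-3}.$$

*Case (a) also holds for $\theta=\pi$ when the phases $\phi_j$ are uniform on $\{0,\pi\}$.*

The proof is in Appendix A. Sparse states with random phases are familiar from pseudoentanglement [16], and subset states appear in lower bounds that combine quantum samples with queries [17]. Our proof tracks an overlap between the two hypotheses and exploits the freedom to insert phases into it, as is done in noisy quantum metrology [18]. We choose these phases through an urn martingale, which makes a query cost $\theta^2n/D$ instead of $\theta n/D$.

Theorem 2 follows by placing $\lfloor r/2\rfloor$ games in one matrix, as shown in Appendix B.

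### C. Read-out Protocol

The central task is to estimate $Bv$ for a matrix $B$ with few rows. We measure the copies to obtain two unbiased estimates of $v$, one accurate and one sparse.

**Lemma 2.** *Let $u$ be a unit vector and let $\nu,\beta>0$. A fixed measurement on four copies of $|\mathrm{coh}(\sqrt\nu\,u)\rangle$ returns a vector $\hat u$ with independent coordinates such that*

$$\mathbb E\hat u_j=u_j,\qquad \mathbb E|\hat u_j-u_j|^2=\frac{|u_j|^2}{4\beta^2}+\frac1{4\nu},\qquad \Pr[\hat u_j\ne0]\le4(\nu|u_j|^2+\beta^2).$$

The proof is in Appendix C. We call $\hat u$ a $(\nu,\beta)$-sketch.

Large entries of $B$ are easy to find by sampling, and we pair them with the accurate sketch. Small entries are read only in columns where the sparse sketch is nonzero. Measuring first and then querying the positions selected by the outcome is also the idea behind hidden matching [19] and the shadow overlap [11].

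Let $B$ have $p$ rows and $\|B\|_F^2\le F$, where $F\ge1$. For $0<\delta\le1$ and a positive integer $L$, set

$$K=10^3,\qquad \nu_0=\frac{KpF}{\delta^2},\qquad \beta^2=\min\{1,L/d\},\qquad h=\frac{\delta^2\beta^2}{Kp}.$$

Write $B=H+\Lambda$, where $H$ contains the entries with $|B_{ij}|^2>h$. Let $\gamma_j=\|\Lambda e_j\|^2$.

> **Algorithm 1. Matrix–state product**
>
> **Input:** SQ access to $B$, copies of $v$, and parameters $\nu,L,\delta$.
> **Output:** An estimate $y$ of $Bv$, up to a phase.
>
> 1. Using (F2), obtain a $(\nu,\sqrt\nu)$-sketch $\check u$ and a $(\nu_0,\beta)$-sketch $\hat u$ of the same vector $u=e^{\mathrm i\phi}v$.
> 2. Sample $L$ positions $(i,j)$ with probability proportional to $|B_{ij}|^2$. Let $y^H$ be the average of the vectors $\mathbf 1[|B_{ij}|^2>h]\,\|B\|_F^2\,(\check u_j/\overline{B_{ij}})\,e_i$.
> 3. For each $j$ with $\hat u_j\ne0$, toss a fair coin. On heads, read column $j$ with probability $1/p$. On tails, query $B_{ij}$ for a uniform $i$, and read column $j$ with probability $|\Lambda_{ij}|^2/h$. The column is thus read with probability $\pi_j=(1+\gamma_j/h)/(2p)$.
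> 4. Output $y=y^H+y^\Lambda$, where $y^\Lambda=\sum_{j\text{ read}}\hat u_j\Lambda e_j/\pi_j$.

**Lemma 3.** *Suppose that $\nu,L\ge\nu_0$ and $\nu L^2\ge K^2pF^2d/\delta^4$. For every unit vector $v$, Algorithm 1 can be run with $O(\nu)$ copies and $O(L+p\nu_0)$ queries so that $\min_\phi\|y-e^{\mathrm i\phi}Bv\|\le\delta$ with probability at least $0.97$.*

The proof is in Appendix D. Basis selection, which Ref. [4] performs by a quantum Gram–Schmidt process, needs no quantum access. The next lemma combines length-squared sampling [20] with spectral sparsification [21, 22].

**Lemma 4.** *There is an absolute integer $C_1$ such that the following holds for $0<\eta\le1$. With $\mathrm{poly}(r,\kappa,1/\eta)$ queries and probability at least $0.98$, one can select a matrix $B$ of $p=C_1r$ nonnegative multiples of rows of $A$ such that*

$$\sigma_r(B)\ge1,\qquad \|B\|_F^2\le8r\kappa^2 .$$

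*One also obtains a matrix $\tilde G$ within operator norm $\eta$ of the Gram matrix $G=\bar BB^T$.*

The proof is in Appendix E. Appendix F derives Theorem 3 from Lemmas 3 and 4.

## III. Applications

### A. The role of QRAM

With two orthonormal real rows and constant error, the protocol of Ref. [4] uses $O(1)$ copies and QRAM queries. Theorems 2 and 3 give the corresponding classical cost.

**Corollary 1.** *Let $r=2$, $\kappa=1$ and $\epsilon=1/20$. Read-out with SQ access has total cost $\Theta(d^{1/3})$, for real and for complex matrices. For complex matrices, a protocol with $q\ge1$ queries needs $\Omega(d/q^2)$ copies whenever $d/q^2$ exceeds a sufficiently large constant.*

Thus, with polylogarithmically many classical queries, the promise that $v$ lies in a two-dimensional complex row space saves only a polylogarithmic factor over full tomography.

The real hard states have the form $A^+y$. The bound therefore applies to a decoder that receives the output of a linear system solver but not its right-hand side $y$. It does not make the system hard to solve when $y$ is known classically.

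### B. Overlap estimation

Ref. [4] obtains its coefficients from SWAP tests and a variant of them. Our bounds determine the cost of this step when one of the two vectors is available only classically.

**Corollary 2.** *Suppose we have $N$ copies of an arbitrary unit vector $v\in\mathbb C^d$ and $q$ queries to a unit vector $t$, with $N,q$ above an absolute constant. To estimate $|\langle t|v\rangle|$ within $1/3$ with probability $2/3$, the condition $Nq^2=\Omega(d)$ is necessary and sufficient, up to the constant factor.*

*Proof.* Sufficiency is Lemma 3 with $p=F=1$. For necessity, take the complex instances of Appendix B with $r=2$ and $\epsilon=1/20$, so that $\theta=5/2$. Put $t=(a+a')/\sqrt2$. Since the supports are disjoint, a query to $t$ costs at most two queries to the matrix. The overlap is $1$ or $\cos(5/4)<1/3$, according to $b$. An estimate therefore solves read-out on these instances, and the proof of Eq. (2) applies. ∎

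## IV. Conclusion and discussion

The dimension-free read-out of Ref. [4] depends on quantum access to the matrix. With SQ access, the total cost grows as $d^{1/3}$ even for two orthonormal rows. For well-conditioned complex matrices and large $d$, we have also determined the optimal dependence of this cost on the rank and the error.

Some gaps remain. When $N\gg q$, our complex bounds can differ by a factor $1/\epsilon$. For real matrices, we have matching bounds only for fixed $\epsilon$ and $N=O(q)$. We do not know the optimal power of $\kappa$, and we have not bounded the gate complexity of the protocol. It would also be interesting to study coherent queries to individual entries, without a state-preparation oracle.

## Appendix A: Proof of Lemma 1

Put $\lambda=\mu/n$ and $\lambda'=\mu/n'$.

**Removing the samples.** Give the player a uniformly random ordered list of $Q$ elements of $S$ and another of $\min\{Q,n'\}$ elements of $S'$, together with their phases. The player can then simulate sampling exactly. If $l$ distinct elements of $S$ have been returned so far, it repeats a uniform one of them with probability $l/n$, and otherwise returns the next listed element. It treats $S'$ in the same way. The norms are known.

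The lists are independent of $b$. We fix them, and our bounds will not depend on their values.

Call the listed columns *public* and the others *hidden*. Each hidden column has one of the types signal, decoy or blank, and the types are uniformly arranged. The number of blank columns is $W=D-n-n'\ge3D/4$. The *label* of a column is its type and, if it is not blank, its phase. We may assume that the player learns the labels of exactly $Q$ distinct hidden columns, one at a time, and then outputs a bit $o$.

For a tuple $J$ of distinct hidden columns, let $E_J$ be the POVM element on the input modes for the event that the first $|J|$ queries are $J$. Write $Jj$ for $J$ followed by $j$. Since the queries are classical, $E_{Jj}$ is determined by the labels in $J$, and

$$E_\emptyset=I,\qquad \sum_{j\notin J}E_{Jj}=E_J .$$

For $|J|=Q$, the output splits $E_J$ as $E_{J,0}+E_{J,1}$. Both terms are determined by the labels in $J$.

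**Averaging over phases.** Mode $j$ is in the state

$$|\psi_j^b\rangle=\sum_k\sqrt{P_j(k)}\;e^{\mathrm ik(\phi_j+\theta b\mathbf 1_S(j))}|k\rangle,$$

where $P_j$ is the Poisson law of mean $\lambda$, $\lambda'$ or $0$, according to the type.

For the analysis only, draw $k_j\sim P_j$ for each hidden column. These draws are independent given the types, and independent of the phases. Call a column *empty* if $k_j=0$. Let $|\Psi_J^b\rangle$ be the product state with factor $|\psi_j^b\rangle$ on the public columns and on $J$, and factor $|k_j\rangle$ elsewhere.

Averaging $|\psi_j^{b'}\rangle\langle\psi_j^b|$ over $\phi_j$ removes its off-diagonal entries. Hence, if a scalar $X$ and an operator $E$ do not depend on $(\phi_j,k_j)$,

$$\mathbb E\big[X\langle\Psi_{Jj}^b|E|\Psi_{Jj}^{b'}\rangle\big]=\mathbb E\big[Xe^{\mathrm i\theta(b'-b)k_j\mathbf 1_S(j)}\langle\Psi_J^b|E|\Psi_J^{b'}\rangle\big].\tag{A1}$$

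Applying this with $b'=b$ to all unqueried hidden columns gives the output probabilities

$$\Pr{}_b(o)=\sum_{|J|=Q}\mathbb E\langle\Psi_J^b|E_{J,o}|\Psi_J^b\rangle.\tag{A2}$$

Define $w^b_{J,j}=\langle\Psi_J^b|E_{Jj}|\Psi_J^b\rangle\ge0$. Equation (A1) and induction on $t$ give

$$\sum_{|J|=t}\sum_{j\notin J}\mathbb E\,w^b_{J,j}=1\qquad(0\le t<Q).\tag{A3}$$

**The progress measure.** Among the hidden columns outside $J$, let $W_J$ count the blank ones, $Z_J$ the empty signal ones, and $Z'_J$ the empty decoy ones. In case (b), set

$$\Phi_J=-|S\cap J|+Z_J\,\frac{W-W_J}{W_J+1}.$$

In case (a), add to this expression the sum of $(k_j-1)_+$ over the hidden signal columns outside $J$. Define

$$\Gamma_t=\sum_{|J|=t}\mathbb E\big[e^{\mathrm i\theta\Phi_J}\langle\Psi_J^0|E_J|\Psi_J^1\rangle\big].$$

By Eq. (A2) and the Cauchy–Schwarz inequality,

$$|\Gamma_Q|\le\mathcal B:=\sum_o\sqrt{\Pr{}_0(o)\Pr{}_1(o)}.\tag{A4}$$

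Each public signal mode contributes to $\Gamma_0$ a fixed factor of modulus $e^{-\lambda(1-\cos\theta)}\ge1-\theta^2\lambda/2$. In case (b), $\Phi_\emptyset=0$. In case (a),

$$\operatorname{Var}\Phi_\emptyset\le n\,\mathbb E[k(k-1)]=n\lambda^2$$

for a Poisson variable $k$ of mean $\lambda$. Since $|\mathbb Ee^{\mathrm i\theta X}|\ge1-\theta^2\operatorname{Var}(X)/2$ for any real random variable $X$, we obtain

$$1-|\Gamma_0|\le\begin{cases}\theta^2\mu(Q+\mu)/(2n)&\text{in case (a)},\\ \theta^2\mu Q/(2n)&\text{in case (b)}.\end{cases}\tag{A5}$$

**One query.** Let $\Delta=\Phi_{Jj}-\Phi_J+k_j\mathbf 1_S(j)$. Equation (A1) yields

$$\Gamma_{t+1}-\Gamma_t=\sum_{|J|=t}\sum_{j\notin J}\mathbb E\Big[e^{\mathrm i\theta\Phi_J}\big(e^{\mathrm i\theta\Delta}-1\big)\langle\Psi_J^0|E_{Jj}|\Psi_J^1\rangle\Big].\tag{A6}$$

The matrix element has modulus at most $(w^0_{J,j}+w^1_{J,j})/2$. It and both weights are determined by the data $\mathcal F_J$, which consist of the labels in $J$ and the numbers $k_l$ for hidden $l\notin J$.

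Direct substitution gives the values of $\Delta$:

| Column $j$ | $\Delta$ |
|---|---|
| decoy | $0$ |
| signal, $k_j\ge1$ | $0$ in case (a), $k_j-1$ in case (b) |
| signal, $k_j=0$ | $-(W+1)/(W_J+1)$ |
| blank | $Z_J(W+1)/[W_J(W_J+1)]$ |

First consider the terms with $k_j=0$. Condition on $\mathcal F_J$ and on $S'$. Every nonempty column outside $S'$ is a signal column, so this information determines $Z_J$, $W_J$ and $\Phi_J$. The $Z_J$ empty signal columns are uniformly placed among the $Z_J+W_J$ remaining empty non-decoy columns.

If $j\notin S'$, then $j$ is therefore a signal column with probability $Z_J/(Z_J+W_J)$. The table shows that $\Delta$ has conditional mean zero and second moment

$$\Big(\frac{W+1}{W_J+1}\Big)^2\frac{Z_J}{W_J}\le\frac{8n}{W}.$$

Here we used $W_J\ge W-Q\ge W/2$. The conditional mean of $e^{\mathrm i\theta\Delta}-1$ thus has modulus at most $4\theta^2n/W\le6\theta^2n/D$. By Eq. (A3), all terms with $k_j=0$ together contribute at most $6\theta^2n/D$ to Eq. (A6).

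In case (a) the other terms vanish. Summing over $t$ and using Eqs. (A4) and (A5) gives $1-\mathcal B\le\xi$.

**The decoys.** In case (b), it remains to bound the terms with $k_j=k\ge2$. For these,

$$|e^{\mathrm i\theta\Delta}-1|\le\frac{4\theta(k-1)}{n'}\,\mathbf 1_S(j)Z'_J+2\cdot\mathbf 1[Z'_J<n'/4].\tag{A7}$$

Given $\mathcal F_J$, an arrangement of types has probability proportional to $\prod_lP_l(k_l)$, over hidden $l\notin J$. Take an arrangement with $j\in S$ and a marked empty decoy column outside $J$, and exchange the two types. This is a bijection onto the arrangements with $j\in S'$ and a marked empty signal column outside $J$. The old weight is $(\lambda/\lambda')^k=(n'/n)^k$ times the new one. Hence

$$\mathbb E[\mathbf 1_S(j)Z'_J\mid\mathcal F_J]=(n'/n)^k\,\mathbb E[\mathbf 1_{S'}(j)Z_J\mid\mathcal F_J]\le n\,(n'/n)^k .$$

Since $n'/n\le1/2$ and $(k-1)2^{2-k}\le1$, the first term of Eq. (A7) contributes at most $4\theta n'/n$ to Eq. (A6).

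For the second term, fix $b$ and define

$$M_t=\sum_{|J|=t}\mathbb E\big[e^{-Z'_J}\langle\Psi_J^b|E_J|\Psi_J^b\rangle\big].$$

Equation (A1) and $Z'_{Jj}\ge Z'_J-1$ imply $M_{t+1}\le eM_t$. The variable $Z'_\emptyset$ is binomial, with $n'-Q\ge39n'/40$ trials and success probability $e^{-\lambda'}\ge e^{-1/40}$. Thus $M_0\le e^{-n'/2}$, and

$$\sum_{|J|=t}\sum_{j\notin J}\mathbb E\big[w^b_{J,j}\mathbf 1[Z'_J<n'/4]\big]\le e^{n'/4}M_t\le e^{Q-n'/4}\le e^{-9Q}.$$

Summing over the $Q$ steps, and using $\mu\le n'/40$ in Eq. (A5), we find

$$1-\mathcal B\le\xi+2Qe^{-9Q}\le2\cdot10^{-3}.$$

**Conclusion.** In both cases, the total variation distance between the output laws is at most $\sqrt{2(1-\mathcal B)}<0.07$. The error probability therefore exceeds $0.45$.

Finally, take real phases, $\theta=\pi$ and $n'=1$. Replace each hidden signal mode by its normalized truncation to $k\le1$. The squared overlap with the original mode is $e^{-\lambda}(1+\lambda)\ge1-\lambda^2/2$. So the input changes by at most

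$$\sqrt{n\lambda^2/2}\le\sqrt\xi/\pi<0.011$$

in trace distance. For the truncated modes, averaging over $\phi_j\in\{0,\pi\}$ already gives Eq. (A1). The proof of case (a) then applies, with $\Phi_\emptyset=0$. The total variation distance for the original inputs is less than $0.07+0.022<0.1$. ∎

## Appendix B: Proof of Theorem 2

**The instance.** Let $s=\lfloor r/2\rfloor\ge r/3$. Choose $s$ pairs $(a_i,a'_i)$ as in Section II B, with mutually disjoint random supports in $[d-1]$. They form the rows of $A$, together with $e_d$ if $r$ is odd. For independent uniform bits $b_i$, let

$$v=\frac1{\sqrt{2s}}\sum_{i=1}^s\big(e^{\mathrm i\theta b_i}a_i+a'_i\big).$$

For Eqs. (1) and (2), use $\theta=50\epsilon$. For Eq. (3), use $\theta=\pi$ and real phases. Set

$$\mu=\frac{4N}s,\qquad Q=\Big\lceil\frac{20q}s\Big\rceil,\qquad n=\Big\lfloor\frac{10^{-5}d}{\theta^2Q}\Big\rfloor .$$

The assumption $N,q\ge r^2/\epsilon^2$ implies that $\theta^2\mu\ge1$, $\theta Q\ge1$, $Q=O(q/r)$ and $sn\le d/16$.

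In each case below we will have $1\le n'\le n$ and $Q\le n$. Once the other pairs are fixed, a given pair is then uniformly placed in $D\ge d/2$ columns, with $n+n'\le d/8\le D/4$. Moreover, $6\theta^2Qn/D\le1.2\cdot10^{-4}$.

**From read-out to the game.** The coefficients of pair $i$ in $e^{\mathrm i\phi}v$ lie on one of the two circles

$$\big\{e^{\mathrm i\phi}(e^{\mathrm i\theta b},1)/\sqrt{2s}:\phi\in\mathbb R\big\},\qquad b\in\{0,1\}.$$

These circles are at distance $2\sin(\theta/4)/\sqrt s$. Decode $b_i$ by choosing the circle nearest to the output coefficients. Since the rows are orthonormal, an output with error at most $\epsilon$ gives a fraction at most $\epsilon^2/\sin^2(\theta/4)<0.01$ of wrong bits.

A player of the phase game can embed its input as pair $i$ and generate the other pairs itself. It then holds $|\mathrm{coh}(\sqrt{8N}\,v)\rangle$. By (F1) and a Chernoff bound, this yields at least $N$ copies, except with probability at most $e^{-4}<0.02$.

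The player runs the protocol and stops if pair $i$ would receive more than $Q$ queries. Averaged over $i$, this happens with probability at most $q/(sQ)\le0.05$. For some $i$, the player therefore errs with probability at most

$$1/3+0.01+0.02+0.05<0.45.$$

It remains to show that a violation of any of the claimed bounds puts us under the hypotheses of Lemma 1. Below, $c'$ denotes a constant that tends to zero with $c_0$.

**Equations (1) and (3).** Take $n'=1$. If the relevant inequality fails, then

$$\theta^2\mu(Q+\mu)\le c'\,\frac d{\theta^2Q}.$$

The left side is at least $Q$. For small $c'$, it follows that $n\ge Q$ and $\theta^2\mu(Q+\mu)/n\le2\cdot10^5c'$. Lemma 1(a) gives a contradiction.

**Equation (2).** If $N\le q$, this follows from Eq. (1), after decreasing $c_0$. If $N>q$, take $n'=\lceil40(Q+\mu)\rceil=O(N/r)$. A violation of Eq. (2) gives

$$\theta Qn'\le c'\,\frac d{\theta^2Q}.$$

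The left side is at least $n'$. For small $c'$, it follows that $n\ge2n'\ge Q$ and $5\theta Qn'/n\le10^6c'$. Lemma 1(b) gives a contradiction. ∎

## Appendix C: Proof of Lemma 2

Index the four copies by $\omega\in\{1,\mathrm i,-1,-\mathrm i\}$. In copy $\omega$, displace every mode by $\beta\omega$ and count photons. The counts $m_{j,\omega}$ are independent Poisson variables with means $|\sqrt\nu\,u_j+\beta\omega|^2$. Put

$$\hat u_j=\frac1{4\beta\sqrt\nu}\sum_\omega\omega\,m_{j,\omega}.$$

For every $z\in\mathbb C$,

$$\sum_\omega\omega|z+\beta\omega|^2=4\beta z,\qquad \sum_\omega|z+\beta\omega|^2=4(|z|^2+\beta^2).$$

The first identity gives the mean. The second gives the variance. It also gives the expected total count in position $j$, which bounds $\Pr[\hat u_j\ne0]$. ∎

## Appendix D: Proof of Lemma 3

The eight coherent states needed in Step 1 together form $|\mathrm{coh}(\alpha\otimes u)\rangle$ for a known vector $\alpha$ with $\|\alpha\|^2=4(\nu+\nu_0)$. By (F2), they are obtained from at most $8\nu$ copies of $v$ in expectation. We analyze each fixed $u=e^{\mathrm i\phi}v$.

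**Large entries.** Lemma 2 gives $\mathbb E|\check u_j-u_j|^2\le1/(2\nu)$. Given $\check u$, one sample in Step 2 has mean $H\check u$ and second moment at most $F\sum_{H_{ij}\ne0}|\check u_j|^2$. The matrix $H$ has at most $F/h$ nonzero entries, so

$$\mathbb E\|y^H-Hu\|^2\le\frac F{2\nu}+\frac FL\Big(p+\frac F{2h\nu}\Big)\le\frac{2\delta^2}K .$$

To bound the term containing $h$, use $\nu L\ge\nu_0^2$ if $\beta=1$, and the assumption on $\nu L^2$ otherwise.

**Small entries.** The columns contribute independently to $y^\Lambda$, and $\mathbb Ey^\Lambda=\Lambda u$. We have

$$\frac{\gamma_j}{\pi_j}\le2p\min\{h,\gamma_j\},\qquad \mathbb E|\hat u_j|^2\le\frac{2|u_j|^2}{\beta^2}+\frac1{4\nu_0}.$$

It follows that

$$\mathbb E\|y^\Lambda-\Lambda u\|^2\le\sum_j\frac{\gamma_j}{\pi_j}\,\mathbb E|\hat u_j|^2\le\frac{4ph}{\beta^2}+\frac{pF}{2\nu_0}\le\frac{5\delta^2}K .$$

The two errors are independent and have mean zero. By Markov's inequality, $\|y-Bu\|>\delta$ has probability at most $0.007$.

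**Queries.** Step 2 uses $O(L)$ queries. Since $\gamma_j\le ph$ and $\sum_j\gamma_j\le F$, the expected cost of Step 3 is at most

$$\sum_j4(\nu_0|u_j|^2+\beta^2)\Big(\frac32+\frac{\gamma_j}{2h}\Big)\le8p\nu_0+6L+2\nu_0 .$$

Abort if the number of copies or queries exceeds $100$ times its bound in expectation. This adds at most $0.02$ to the failure probability. ∎

## Appendix E: Proof of Lemma 4

We use the following theorem of de Carli Silva, Harvey and Sato [22], which extends Ref. [21]. For real positive semidefinite $l\times l$ matrices $X_\alpha$, there are weights $w_\alpha\ge0$, only $O(l)$ of them nonzero, such that

$$\sum_\alpha X_\alpha\preceq\sum_\alpha w_\alpha X_\alpha\preceq2\sum_\alpha X_\alpha .$$

Rescale $A$ so that $\|A\|_F^2=r\kappa^2$. Then $\sigma_r(A)\ge1$. Sample $k=\lceil400r^2\kappa^4\rceil$ rows by squared length, and scale each to squared norm $r\kappa^2/k$. The resulting matrix $R$ satisfies

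$$\mathbb E\|R^\dagger R-A^\dagger A\|_F^2\le\|A\|_F^4/k\le1/400.$$

Hence $\sigma_r(R)^2\ge1/2$ with probability at least $0.99$.

If $j$ is sampled from row $R_\alpha$, then $\|R_\alpha\|^2R_{\alpha'j}/R_{\alpha j}$ has mean $\langle R_\alpha|R_{\alpha'}\rangle$ and second moment at most $\|R_\alpha\|^2\|R_{\alpha'}\|^2$. By averaging polynomially many samples per pair, we obtain a Hermitian estimate $\tilde G_R$ of $G_R=\bar RR^T$ with operator-norm error at most $\eta/(16k)$, with probability at least $0.99$.

Apply the sparsification theorem to the operators $|R_\alpha\rangle\langle R_\alpha|$ on the row space, regarded as a real space of dimension $2r$. It gives weights with at most $C_1r$ nonzero entries and $\lambda_r(D_wG_RD_w)\ge1/2$. Here $D_w=\mathrm{diag}(\sqrt{w_\alpha})$, and $\lambda_r$ is the $r$-th largest eigenvalue. Taking traces shows that $\sum_\alpha w_\alpha\le2k$.

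Among all nonnegative weights with this support size and this bound on the sum, choose those that maximize $\lambda_r(D_w\tilde G_RD_w)$. This step uses no queries. Replacing $G_R$ by $\tilde G_R$ changes each eigenvalue by at most $1/8$. The chosen weights therefore satisfy $\lambda_r(D_wG_RD_w)\ge1/4$.

Let $B$ consist of the nonzero rows of $2D_wR$, padded with zero rows, and take $\tilde G$ from the corresponding entries of $4D_w\tilde G_RD_w$. Then $\sigma_r(B)\ge1$, $\|B\|_F^2\le8r\kappa^2$ and $\|\tilde G-G\|\le\eta$. ∎

## Appendix F: Proof of Theorem 3

Apply Lemma 4 with $\eta=\epsilon/(4p)$, where $p=C_1r$. Each query to $\bar B$ can be simulated with $O(1)$ queries to $A$.

Next apply Lemma 3 to $\bar B$, with $F=8r\kappa^2$ and $\delta=\epsilon/4$. Take $\nu$ and $L$ to be small constant fractions of $N$ and $q$. Since $pF^2=O(r^3\kappa^4)$, the hypotheses of that lemma follow from Eq. (4) and $N,q\ge P$. The parameters of its measurement do not depend on $A$. With probability at least $0.95$, both steps succeed, and we obtain $y$ with $\|y-\bar Bu\|\le\epsilon/4$ for some $u=e^{\mathrm i\phi}v$.

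Because $\sigma_r(B)\ge1$, we can write $u=B^Tx'$ with $\|x'\|\le1$. Choose $r$ rows of $B$ that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients of modulus at most one. Hence $u=B^Tx^*$ for an $r$-sparse vector $x^*$ with $\|x^*\|\le\sqrt{rp}\le p$.

The protocol chooses an $r$-sparse $x$ with $\|x\|\le p$ that minimizes $\|\tilde Gx-y\|$. Comparison with $x^*$ gives $\|\tilde Gx-y\|\le\eta p+\epsilon/4$. Since $B^Tx-u$ lies in the row space,

$$\|B^Tx-u\|\le\|Gx-\bar Bu\|\le2\eta p+\epsilon/2=\epsilon .$$

Rescaling the entries of $x$ gives the coefficients of the normalized rows of $A$.

If $A$ and $v$ are real, restrict the minimization to real vectors multiplied by a common phase. This set contains $x^*$. Removing the phase gives a real combination within $\epsilon$ of $v$ or $-v$. ∎

## References

[1] A. W. Harrow, A. Hassidim and S. Lloyd, Quantum algorithm for linear systems of equations, Phys. Rev. Lett. 103, 150502 (2009).

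[2] S. Aaronson, Read the fine print, Nature Physics 11, 291 (2015).

[3] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, Sample-optimal tomography of quantum states, IEEE Trans. Inf. Theory 63, 5628 (2017).

[4] K. Zhang, M.-H. Hsieh, L. Liu and D. Tao, Quantum Gram-Schmidt processes and their application to efficient state read-out for quantum algorithms, arXiv:2004.06421.

[5] E. Tang, A quantum-inspired classical algorithm for recommendation systems, STOC (2019).

[6] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang and C. Wang, Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning, arXiv:1910.06151.

[7] S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul, The quartic gap between quantum and dequantized algorithms for linear algebra is tight, arXiv:2610.42069.

[8] J. Cotler, H.-Y. Huang and J. R. McClean, Revisiting dequantization and quantum advantage in learning tasks, arXiv:2112.00811.

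[9] M. Murça, P. K. Faehrmann and Y. Omar, An access model for quantum encoded data, arXiv:2412.01889.

[10] A. Anshu, Z. Landau and Y. Liu, Distributed quantum inner product estimation, STOC (2022).

[11] H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, arXiv:2404.07281.

[12] A. Coladangelo, J. Li, J. Slote and E. Wu, The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements, arXiv:2602.11616.

[13] M. Gupta, W. He and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.

[14] K. Mølmer, Optical coherence: A convenient fiction, Phys. Rev. A 55, 3195 (1997).

[15] J. M. Arrazola and N. Lütkenhaus, Quantum communication with coherent states and linear optics, Phys. Rev. A 90, 042335 (2014).

[16] S. Aaronson, A. Bouland, B. Fefferman, S. Ghosh, U. Vazirani, C. Zhang and Z. Zhou, Quantum pseudoentanglement, ITCS (2024).

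[17] S. Aaronson, R. Kothari, W. Kretschmer and J. Thaler, Quantum lower bounds for approximate counting via Laurent polynomials, CCC (2020).

[18] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, The elusive Heisenberg limit in quantum-enhanced metrology, Nat. Commun. 3, 1063 (2012).

[19] Z. Bar-Yossef, T. S. Jayram and I. Kerenidis, Exponential separation of quantum and classical one-way communication complexity, STOC (2004).

[20] A. Frieze, R. Kannan and S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, J. ACM 51, 1025 (2004).

[21] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41, 1704 (2012).

[22] M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, Sparse sums of positive semidefinite matrices, arXiv:1107.0088.
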